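# Market-contingent reinsurance under an economic premium principle: when are layers optimal?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chi, Lin and Tan (2017) minimize the cost-of-capital value of an insurer's liability when reinsurance is priced by a market factor and the indemnity depends on the loss alone. They find layer contracts to be optimal under the value at risk (VaR) and the conditional value at risk (CVaR). We let the indemnity also depend on an observable trigger. The loss has a finite mean, and its joint distribution with the trigger and the market factor is otherwise arbitrary. Under CVaR we obtain an optimal contract and the optimal value in closed form. Under VaR we obtain them up to the choice of a state-dependent limit, which satisfies a one-dimensional optimality condition in each state if the trigger is atomless. A constant trigger gives back the two theorems of Chi, Lin and Tan. We then consider distortion risk measures that are finite on the loss and prove a dichotomy for distortion functions that are piecewise convex, concave or continuously differentiable. If the function is locally convex outside a countable set, every contract is weakly improved by a layer contract. Otherwise, every admissible ceded loss function on a bounded interval is the unique optimum in one state of some two-state market. In particular, a coherent distortion risk measure always admits optimal layers if and only if its mixing measure over CVaR levels has countable support.

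**Key-words:** Optimal reinsurance; Economic premium principle; Cost of capital; Contingent indemnity; Distortion risk measure; Layer reinsurance.

## 1 Introduction

Since Borch (1960) and Arrow (1963), a central aim of optimal reinsurance theory has been to explain the shape of treaties. Following Huberman et al. (1983), the ceded and retained losses are usually both required to increase with the loss. Under this requirement, criteria based on VaR or CVaR typically lead to *layer* contracts, in which each unit of loss is either wholly ceded or wholly retained.

Chi, Lin and Tan (2017) establish this form when the premium follows the economic principle of Bühlmann (1980), so that an indemnity $Y$ costs $\mathbb E[MY]$ for a market factor $M$. Their argument rests on comonotonic additivity, which makes the objective linear in the marginal indemnity. The same argument applies to every distortion risk measure; see Assa (2015), Boonen (2016) and Cheung and Lo (2017). Within this theory, the choice of distortion affects which layers are ceded, but never whether layers are optimal.

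These models do not let the indemnity respond to the market, although its price does. Indemnities that depend on a second variable have been studied for other criteria or prices. Albrecher and Cani (2019) and Acciaio et al. (2025) consider randomized treaties, and Vincent et al. (2021) link the cover to relative market performance. Liang et al. (2025) let the cover depend on the reinsurer's reserve under expected utility. Shyamalkumar and Wang (2026) solve VaR and CVaR problems with expected value premiums and no monotonicity requirement.

In this paper the indemnity is $f(X,Z)$, where $X$ is the loss and $Z$ is any observable trigger, and the monotonicity requirement is imposed for each value of $Z$. Retained losses are then no longer comonotonic, and the objective is no longer linear. We make three contributions.

1. We solve the CVaR model in closed form, and the VaR model up to a state-dependent limit (Theorems 3.2 and 3.1). For constant $Z$ these are the main theorems of Chi, Lin and Tan (2017).
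2. We show that layer contracts suffice for every distortion function that is locally convex outside a countable set (Theorem 4.1).
3. We show that this condition is also necessary among distortion functions that are piecewise convex, concave or continuously differentiable. When it fails in this class, two states suffice to make any prescribed contract on a bounded interval uniquely optimal in one of them (Theorem 4.2 and Corollary 4.1).

The closest earlier work is Asimit et al. (2021). They allow finitely many indemnity environments and show that environment-specific layers are Pareto optimal when both parties use VaR or CVaR, or when both are risk neutral with different beliefs. Their seller may be risk averse, so our results do not contain theirs. Our trigger and pricing factor, however, are arbitrary, and our CVaR solution leaves no parameters to optimize. To our knowledge, no earlier work determines which distortion risk measures preserve the layer form of contingent contracts.

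Section 2 sets out the model and Section 3 treats VaR and CVaR. Section 4 studies general distortions, Section 5 specializes to an observable market factor, and Section 6 concludes. All proofs are in the Appendix.

## 2 The model

The loss $X\ge0$ satisfies $\mathbb E[X]<\infty$, and the market factor $M\ge0$ satisfies $\mathbb E[M]=1$. The trigger $Z$ takes values, called *states*, in a standard Borel space $\mathcal Z$. It may be an industry loss index, an economic regime or $M$ itself. Monotonicity is meant in the weak sense, and $|A|$ denotes Lebesgue measure. Let

$$\mathcal C=\{f:[0,\infty)\to[0,\infty):\ f(0)=0,\ \ 0\le f(x_2)-f(x_1)\le x_2-x_1\ \text{ for } x_1\le x_2\}.$$

A *contract* is a Borel function $f(x,z)$ with $f(\cdot,z)\in\mathcal C$ for every $z$. Its retention is $R(x,z)=x-f(x,z)$. We write $f'$ and $R'=1-f'$ for Borel versions of the derivatives in $x$. As in Chi, Lin and Tan (2017), no bound is placed on the number of layers.

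**Definition 2.1.** A contract is a *layer contract* if $f(x,z)=\int_0^x I_A(t,z)\,dt$ for a Borel set $A$.

A *distortion function* is an increasing map $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines the risk measure

$$\rho_g(Y)=\int_0^\infty g(\mathbb P(Y>r))\,dr,\qquad Y\ge0,$$

extended by translation invariance. For $\alpha\in(0,1)$, the choice $g(s)=I_{\{s>\alpha\}}$ gives $VaR_\alpha(Y)=\inf\{r:\mathbb P(Y>r)\le\alpha\}$, and $g(s)=\min\{1,s/\alpha\}$ gives $CVaR_\alpha$. We assume throughout that $\rho_g(X)<\infty$, which is automatic for these two measures.

The insurer's liability is $T=R(X,Z)+\mathbb E[Mf(X,Z)]$. With a cost-of-capital rate $\delta\in(0,1)$, its risk-adjusted value $\mathbb E[T]+\delta\rho_g(T-\mathbb E[T])$ equals

$$L(f)=\mathbb E[Mf(X,Z)]+\rho_h(R(X,Z)),\qquad h(s)=(1-\delta)s+\delta g(s). \tag{2.1}$$

We set $L(f)=\infty$ if the premium is infinite. The problem is to minimize $L$ over all contracts.

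## 3 Optimal reinsurance policies

Using a regular conditional distribution given $Z$, put

$$S_z(t)=\mathbb P(X>t\mid Z=z),\qquad w_z(t)=\mathbb E[MI_{\{X>t\}}\mid Z=z]-(1-\delta)S_z(t).$$

After discarding a null set of states, $X$ and $M$ have finite conditional means. The number $w_z(t)$ is the net price of ceding layer $t$ in state $z$. With $w^\pm$ denoting positive and negative parts, let

$$L_0=(1-\delta)\mathbb E[X]-\mathbb E\int_0^\infty w_Z^-(t)\,dt .$$

The solutions rank layers by price. Let $u\ge0$ be a bounded Borel function on $[0,\infty)$ that vanishes at infinity. Its *decreasing rearrangement* and its *rank function* are

$$u^*(r)=\inf\{c\ge0:|\{u>c\}|\le r\},\qquad \sigma_u(t)=|\{s:u(s)>u(t)\}|+|\{s<t:u(s)=u(t)\}|,$$

with the convention that $\sigma_u(t)=\infty$ when $u(t)=0$. Thus $\{\sigma_u<q\}$ consists of the $q$ units of loss on which $u$ is largest.

Let $\mathcal B$ be the set of Borel maps $b:\mathcal Z\to[0,\infty]$ with $\mathbb P(X>b(Z))\le\alpha$. For $\beta\in[0,\infty]$ and $b\in\mathcal B$, define

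$$u_{z,\beta}=w_z^+I_{[0,\beta)},\qquad c_z(q,\beta)=\int_q^\infty u_{z,\beta}^*(r)\,dr,\qquad G_b(r)=\mathbb E\big[u^*_{Z,b(Z)}(r)\big].$$

**Theorem 3.1.** *Let $\rho_g=VaR_\alpha$.*

*(i) Both minima in the following identity are attained:*

$$\min_f L(f)=L_0+\min_{b\in\mathcal B}\int_0^\infty\min\{\delta,G_b(r)\}\,dr. \tag{3.1}$$

*If $b$ is a minimizer and $q=\inf\{r\ge0:G_b(r)\le\delta\}$, an optimal contract is the layer contract that retains layer $t$ in state $z$ exactly when*

$$w_z(t)>0\quad\text{and}\quad\big[\,t\ge b(z)\ \text{ or }\ \sigma_{u_{z,b(z)}}(t)<q\,\big]. \tag{3.2}$$

*(ii) If the distribution of $Z$ is atomless, then*

$$\min_f L(f)=L_0+\min_{q\ge0}\max_{\lambda\ge0}\Big\{\delta q-\lambda\alpha+\mathbb E\inf_{\beta\in[0,\infty]}\big[c_Z(q,\beta)+\lambda S_Z(\beta)\big]\Big\}. \tag{3.3}$$

*Moreover, for $(b,q)$ as in (i) and a corresponding maximizer $\lambda$, the limit $b(z)$ minimizes $c_z(q,\cdot)+\lambda S_z(\cdot)$ for almost every $z$, and $\lambda\,[\mathbb P(X>b(Z))-\alpha]=0$.*

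Under CVaR no optimization remains. Define

$$k_z(t)=\min\Big\{S_z(t),\ \frac{\alpha}{\delta}w_z^+(t)\Big\},\qquad G(r)=\mathbb E[k_Z^*(r)],\qquad q^*=\inf\{r\ge0:G(r)\le\alpha\}.$$

**Theorem 3.2.** *Let $\rho_g=CVaR_\alpha$. Then*

$$\min_f L(f)=L_0+\frac\delta\alpha\int_0^\infty\min\{\alpha,G(r)\}\,dr. \tag{3.4}$$

*An optimal contract is the layer contract that retains layer $t$ in state $z$ exactly when*

$$w_z(t)>\frac\delta\alpha S_z(t)\quad\text{or}\quad\sigma_{k_z}(t)<q^*. \tag{3.5}$$

We make three remarks.

- Suppose $Z$ is constant. In Theorem 3.1, $b=VaR_\alpha(X)$ is a minimizer and $q=|\{t<b:w(t)>\delta\}|$. In Theorem 3.2, $q^*=|\{k>\alpha\}|$. Up to a null set, both (3.2) and (3.5) then say that layer $t$ is retained when $w(t)>\delta g(S(t))$. These are Theorems 3.1 and 3.2 of Chi, Lin and Tan (2017), apart from the immaterial treatment of ties.

- For a general trigger, a layer can no longer be assessed in isolation. Under CVaR, all states share one retention allowance $q^*$, and each state spends it on the layers with the largest $k_z$.

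- The minimization over $b$ in (3.1) is combinatorial when $Z$ has atoms. For $X\equiv M\equiv1$, formula (3.1) gives $1-\delta\max\{\mathbb P(Z\in B):\mathbb P(Z\in B)\le\alpha\}$. For finite $\mathcal Z$ this is the subset-sum problem.

## 4 The effects of the risk measure on optimal reinsurance

Without a trigger, layers are optimal for every distortion function. With a trigger, the following set becomes important.

**Definition 4.1.** Let $K_g$ be the set of $s\in(0,1)$ such that $g$ is not convex on any neighborhood of $s$.

This set is relatively closed in $(0,1)$. It equals $\{\alpha\}$ for VaR and CVaR, and it is finite for range VaR and every other piecewise linear distortion. If $g$ is concave, $K_g$ is the support in $(0,1)$ of the measure $-dg'$. This is also the support in $(0,1)$ of the mixing measure that represents $\rho_g$ as an average of CVaRs.

### 4.1 Optimality of layer contracts

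**Theorem 4.1.** *If $K_g$ is countable, then for every $(X,M,Z)$ and every contract $f_0$ there is a layer contract $f$ with $L(f)\le L(f_0)$.*

No continuity of $g$ is needed. An optimal layer contract therefore exists whenever $K_g$ is countable and the minimum is attained. The next result gives attainment in the main cases.

**Proposition 4.1.** *An optimal contract exists in each of the following cases:*

*(i) $g$ is concave;*

*(ii) $g$ is left-continuous, continuous at $0$, and piecewise affine with finitely many pieces.*

### 4.2 Failure of the layer form

**Theorem 4.2.** *Suppose that some non-empty open interval $J\subset(0,1)$ satisfies one of the following:*

*(a) $J\subset K_g$;*

*(b) $g$ is concave on $J$, and $K_g\cap J$ is uncountable;*

*(c) $g$ is continuously differentiable and not convex on $J$.*

*Then for every $\delta\in(0,1)$, $\ell>0$ and $f_0\in\mathcal C$, there is a model with $Z\in\{1,2\}$, $0\le X\le\ell$ and $M>0$ in which a contract $f$ is optimal if and only if*

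$$f(x,1)=0\quad\text{and}\quad f(x,2)=f_0(x)\qquad\text{for all }x\in[0,\ell].$$

*If $g$ is strictly concave on some interval, the model can be chosen with $M$ bounded and with $X$ uniformly distributed in state 2.*

Taking $f_0(x)=x/2$ gives a model in which the optimum is a quota share and no layer contract is optimal.

Call $g$ *piecewise regular* if there is a countable closed set $F\subset[0,1]$ such that, on each component of $(0,1)\setminus F$, the function $g$ is convex, concave or continuously differentiable. Say that *layers suffice for $g$* if the conclusion of Theorem 4.1 holds.

**Corollary 4.1.** *Let $g$ be piecewise regular. Then layers suffice for $g$ if and only if $K_g$ is countable, and otherwise the conclusion of Theorem 4.2 holds. In particular:*

*(i) for concave $g$, every model has an optimal layer contract if and only if $-dg'$ has countable support;*

*(ii) for $g$ continuously differentiable on $(0,1)$, layers suffice if and only if $g$ is convex on $(0,1)$.*

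Thus layers suffice for every finite mixture of VaRs and CVaRs. They do not suffice for the strictly concave Wang and proportional hazard transforms, or for smooth inverse-S-shaped distortions. They also fail for a countable mixture of CVaRs whose levels are dense in an interval.

## 5 Optimal reinsurance for an observable market factor

The solutions simplify when the trigger reveals the market factor. The dependence between $X$ and $M$ remains arbitrary.

**Proposition 5.1.** *Suppose $M=m(Z)$.*

*(i) Under VaR, with $(b,q)$ as in Theorem 3.1, an optimal contract is $f(x,z)=x$ if $m(z)\le1-\delta$, and $f(x,z)=(\min\{x,b(z)\}-q)_+$ otherwise.*

*(ii) Under CVaR, let $\theta=\min\{1,\alpha(M-1+\delta)_+/\delta\}$. Then $q^*=\inf\{r\ge0:\mathbb E[\theta I_{\{X>r\}}]\le\alpha\}$, and an optimal contract is*

$$f(x,z)=\begin{cases}x,& m(z)\le1-\delta;\\ (x-q^*)_+,&1-\delta<m(z)\le1-\delta+\delta/\alpha;\\ 0,& m(z)>1-\delta+\delta/\alpha.\end{cases}$$

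Under CVaR, information beyond $M$ therefore has no value, but $M$ itself can be valuable. For example, let $X$ be exponential with mean 1, and let $Z=M$ be independent of $X$ and equal to $1/2$ or $3/2$ with equal probabilities. Take $\delta=0.06$ and $\alpha=0.01$. The best non-contingent contract is full reinsurance, with value 1. With the trigger, $q^*=\ln(14/3)$ and the optimal value is $0.72+0.06(1+q^*)\approx0.872$.

## 6 Conclusion

The layer form found by Chi, Lin and Tan (2017) persists under VaR and CVaR when the indemnity may depend on an arbitrary trigger. The comparison of price and benefit layer by layer is replaced by a ranking of layers within each state. Among piecewise regular distortions, the layer form persists exactly when $K_g$ is countable.

Two questions remain open. We have not classified the irregular distortions for which $K_g$ is uncountable and nowhere dense while neither (b) nor (c) of Theorem 4.2 holds. We have also proved the existence of an optimum in every model only for the two classes in Proposition 4.1.

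## A Proofs

We use three facts repeatedly. First, Fubini's theorem and the identity $wf'=w^+f'+w^-R'-w^-$ turn (2.1) into

$$L(f)=L_0+\mathbb E\int_0^\infty\big[w_Z^+(t)f'(t,Z)+w_Z^-(t)R'(t,Z)\big]dt+\delta\rho_g(R(X,Z)). \tag{A.1}$$

Second, let $u$ be as in Section 3. By Ryff's (1970) theorem, $\sigma_u$ carries Lebesgue measure on $\{u>0\}$ to Lebesgue measure on $[0,|\{u>0\}|)$, and $u=u^*\circ\sigma_u$ almost everywhere on $\{u>0\}$; see Bennett and Sharpley (1988, Chapter 2, Section 7). Hence $H=\{\sigma_u<q\}$ has measure $\min\{q,|\{u>0\}|\}$. The Hardy–Littlewood inequality then gives

$$\int u(1-\varphi)\ \ge\ \int_q^\infty u^*=\int_{H^c}u\qquad\text{whenever }0\le\varphi\le1,\ \int\varphi\le q. \tag{A.2}$$

If $u$ depends on $z$ in a jointly Borel way, then so do $u^*$ and $\sigma_u$, by Fubini's theorem.

Third, if $\Gamma\ge0$ is bounded and decreases to $0$, and $c>0$, then

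$$\min_{q\ge0}\Big\{cq+\int_q^\infty\Gamma\Big\}=\int_0^\infty\min\{c,\Gamma\}, \tag{A.3}$$

and the minimum is attained at $q=\inf\{r\ge0:\Gamma(r)\le c\}$. Dominated convergence shows that $G_b$ and $G$ are such functions.

### A.1 Proof of Theorem 3.1

(i) Given a contract $f$, put $q=VaR_\alpha(R(X,Z))$ and $b(z)=\sup\{t:R(t,z)\le q\}$. Then $\{X>b(Z)\}=\{R(X,Z)>q\}$, so $b\in\mathcal B$. Also $\int_0^{b(z)}R'(t,z)\,dt\le q$. Apply (A.2) with $u=u_{z,b(z)}$ and $\varphi=R'I_{[0,b(z))}$. Together with (A.1), this gives

$$L(f)\ge L_0+\delta q+\int_q^\infty G_b(r)\,dr. \tag{A.4}$$

Conversely, take any $q\ge0$ and $b\in\mathcal B$, and define a contract by (3.2). Its retention is at most $q$ on $[0,b(z)]$, so its VaR is at most $q$. It has $w_z^-R'=0$, and $\int w_z^+f'=c_z(q,b(z))$ by (A.2). Its value is therefore at most the right-hand side of (A.4).

The infimum of $L$ thus equals the infimum of that right-hand side over $(q,b)$. The former is attained by Proposition 4.1(ii), which is proved independently in A.4. By (A.4), the latter is attained too. Minimizing over $q$ with (A.3) proves (i).

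(ii) Fix $q$ and put $V(q)=\inf_{b\in\mathcal B}\mathbb E[c_Z(q,b(Z))]$. Consider the pairs

$$\big(\mathbb E[S_Z(b(Z))],\ \mathbb E[c_Z(q,b(Z))]\big),$$

where $b$ ranges over the Borel maps for which the second coordinate is finite. These pairs form a convex set. Indeed, two maps can be spliced along a Borel set of states, and Lyapunov's theorem states that an atomless finite-dimensional vector measure has convex range. A large constant $b$ gives a pair whose first coordinate is below $\alpha$. The separating hyperplane theorem therefore yields

$$V(q)=\max_{\lambda\ge0}\ \inf_b\ \big\{\mathbb E[c_Z(q,b(Z))+\lambda S_Z(b(Z))]-\lambda\alpha\big\}. \tag{A.5}$$

The function $\beta\mapsto c_z(q,\beta)+\lambda S_z(\beta)$ is right-continuous, and it tends to its value at $\infty$ as $\beta\to\infty$. Its infimum can thus be taken over the rationals. Selecting in each state the first rational in a fixed enumeration that is within $\varepsilon$ of the infimum shows that infimum and expectation can be interchanged in (A.5). This proves (3.3).

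For an optimal $(b,q)$ we have $V(q)=\mathbb E[c_Z(q,b(Z))]$. Equality in (A.5) then forces both pointwise minimality and complementary slackness. ∎

### A.2 Proof of Theorem 3.2

Put $v_z=\alpha w_z^+/\delta$, so that $k_z=\min\{S_z,v_z\}$. For $Y\ge0$, Rockafellar and Uryasev (2002) show that $CVaR_\alpha(Y)=\min_{q\ge0}\{q+\mathbb E[(Y-q)_+]/\alpha\}$. Hence (A.1) becomes

$$L(f)=L_0+\mathbb E\int w_Z^-R'\,dt+\frac\delta\alpha\min_{q\ge0}\big\{\alpha q+\mathbb E[J_Z(q)]\big\}, \tag{A.6}$$

where

$$J_z(q)=\int v_z(1-R')\,dt+\mathbb E[(R(X,z)-q)_+\mid Z=z].$$

Fix $q$ and $z$, and let $b=\sup\{t:R(t,z)\le q\}$ and $\varphi=R'I_{[0,b)}$. The last expectation equals $\int_b^\infty S_zR'\,dt$. On $[b,\infty)$ we have $v_z(1-R')+S_zR'\ge k_z$, and on $[0,b)$ we have $v_z(1-R')\ge k_z(1-R')$. Since $\int\varphi\le q$, inequality (A.2) gives

$$J_z(q)\ge\int k_z(1-\varphi)\,dt\ge\int_q^\infty k_z^*(r)\,dr.$$

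By (A.6) and (A.3), $L(f)$ is at least the right-hand side of (3.4).

Now let $H_z=\{\sigma_{k_z}<q^*\}$ and $A_z=H_z\cup\{v_z>S_z\}$, and take $R'(\cdot,z)=I_{A_z}$. This is the contract (3.5). Because $A_z\subset\{w_z>0\}$, we have $w_z^-R'=0$. Because $|H_z|\le q^*$,

$$(R(x,z)-q^*)_+\le\big|(A_z\setminus H_z)\cap[0,x]\big|.$$

Moreover, $k_z=v_z$ off $A_z$ and $k_z=S_z$ on $A_z\setminus H_z$. Therefore

$$J_z(q^*)\le\int_{A_z^c}v_z+\int_{A_z\setminus H_z}S_z=\int_{H_z^c}k_z=\int_{q^*}^\infty k_z^*.$$

Taking $q=q^*$ in (A.6) shows that the lower bound is attained. ∎

### A.3 Proof of Theorem 4.1

We may assume $L(f_0)<\infty$, since otherwise $f=0$ will do. Let $R_0$ be the retention of $f_0$, and put $Y_0=R_0(X,Z)$. We shall rearrange $R_0$ while keeping $Y_0$ fixed at the quantiles corresponding to $K_g$.

*Step 1: the fixed levels.* Start from $K_g\cup\{0,1\}$. In each component $(s,s')$ of its complement in $[0,1]$, add the points $s+2^{-n}(s'-s)$ and $s'-2^{-n}(s'-s)$ for $n\ge1$. The resulting set $K$ is closed and countable. If an open subinterval of $[0,1]$ misses $K$, then $h$ is convex and continuous on its closure.

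Let $D$ be the closure of $\{0\}\cup\{VaR_s(Y_0):s\in K\cap(0,1)\}$. Every non-zero point of $D$ is a value or a one-sided limit of the monotone function $s\mapsto VaR_s(Y_0)$ at a point of $K$. Hence $D$ is countable.

Call the components $(d,e)$ of $[0,\infty)\setminus D$ *gaps*, allowing $e=\infty$. For each gap put $s^-=\mathbb P(Y_0\ge e)$ and $s^+=\mathbb P(Y_0>d)$. If $s^-<s<s^+$, then $d<VaR_s(Y_0)<e$, so $s\notin K$. Thus $h$ is convex and continuous on $[s^-,s^+]$.

Enlarging the probability space if necessary, choose a uniform variable $U$ with $Y_0=VaR_U(Y_0)$ almost surely. Then $\{Y_0>r\}=\{U<\mathbb P(Y_0>r)\}$ almost surely for each $r$. Put $\xi=h'(U)$. Since $h$ is increasing, $\xi\ge0$ and $\mathbb E[\xi]\le1$. Define

$$\gamma(t,z)=\mathbb E[(M-\xi)I_{\{X>t\}}\mid Z=z].$$

*Step 2: the layer contract.* Each gap $(d,e)$ and each integer $n\ge0$ define a Borel *cell*

$$C=\{(t,z):n\le t<n+1,\ d<R_0(t,z)<e\}.$$

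There are countably many cells, they are disjoint, and their sections $C_z$ are intervals. Put

$$\mu_C(z)=\int_{C_z}R_0'(t,z)\,dt,\qquad u=\big(\gamma(\cdot,z)+1+\mathbb E[M+\xi\mid Z=z]\big)I_{C_z}.$$

Then $u>0$ on $C_z$. Let $R'$ be the indicator of $\{\sigma_u<\mu_C(z)\}$ on $C_z$, and let $R'=0$ outside the cells. This defines a layer contract $f$. By (A.2),

$$\int_{C_z}(R'-R_0')\,dt=0,\qquad\int_{C_z}\gamma\,(R'-R_0')\,dt\ge0. \tag{A.7}$$

Outside the cells, $R_0(\cdot,z)$ takes values in the countable set $D$, so $R_0'=0$ almost everywhere there. It follows that

$$R-R_0=\sum_C\Delta_C,\qquad\Delta_C(x,z)=\int_{C_z\cap[0,x]}(R'-R_0')\,dt.$$

By (A.7), $\Delta_C(x,z)$ vanishes unless $x$ is interior to $C_z$, and $|\Delta_C|\le1$. In particular, $R=R_0$ at the endpoints of each $C_z$. Writing $Y=R(X,Z)$, we obtain:

- $|Y-Y_0|\le1$;
- $Y=Y_0$ when $Y_0\in D$;
- $Y\in[d,e]$ when $Y_0$ lies in the gap $(d,e)$.

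*Step 3: comparison.* Let $r$ lie in a gap $(d,e)$. Step 2 gives $\{Y_0\ge e\}\subset\{Y>r\}\subset\{Y_0>d\}$, that is,

$$\{U<s^-\}\subset\{Y>r\}\subset\{U<s^+\}\quad\text{almost surely}.$$

Since $h'$ is increasing on $(s^-,s^+)$,

$$h(\mathbb P(Y>r))-h(s^-)=\int_{s^-}^{\mathbb P(Y>r)}h'\le\mathbb E[\xi I_{\{Y>r,\,U>s^-\}}].$$

Equality holds when $Y$ is replaced by $Y_0$. Subtracting gives

$$h(\mathbb P(Y>r))-h(\mathbb P(Y_0>r))\le\mathbb E[\xi(I_{\{Y>r\}}-I_{\{Y_0>r\}})].$$

This holds for all $r\notin D$. Integrating over $r$ yields $\rho_h(Y)-\rho_h(Y_0)\le\mathbb E[\xi(Y-Y_0)]$. Consequently,

$$L(f)-L(f_0)\le-\mathbb E[(M-\xi)(Y-Y_0)]=-\sum_C\mathbb E\int_{C_Z}\gamma(t,Z)(R'-R_0')(t,Z)\,dt\le0,$$

by (A.7). The interchanges are justified because $M+\xi$ is integrable, $\sum_C|\Delta_C|\le1$ and $|C_z|\le1$. ∎

### A.4 Proof of Proposition 4.1

(i) Identify a contract with $f'$, which ranges over a closed, bounded and convex subset of $L^2(e^{-t}dt\otimes\mathbb P_Z)$. Since $h$ is concave, $\rho_h$ is convex, and so is $L$.

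If $f_n'\to f'$ in norm, then $f_n(X,Z)\to f(X,Z)$ almost surely along a subsequence. As $h$ is increasing and left-continuous, Fatou's lemma shows that $L$ is lower semicontinuous in norm. Being convex, it is weakly lower semicontinuous. It therefore attains its minimum on this weakly compact set.

(ii) Choose $1=s_0>\dots>s_n=0$ with $h(s)=A_j+B_js$ on $(s_{j+1},s_j]$. Here $B_j>0$ and $A_{n-1}=0$. For $\mathbf q$ with $0=q_0\le q_1\le\dots\le q_{n-1}<q_n=\infty$, put

$$A(\mathbf q)=\sum_{j=0}^{n-2}A_j(q_{j+1}-q_j),\qquad B_{\mathbf q}(y)=\sum_{j=0}^{n-1}B_j\big(\min\{y,q_{j+1}\}-\min\{y,q_j\}\big).$$

Suppose that $Y\ge0$ satisfies

$$\mathbb P(Y>q_j)\le s_j,\qquad\mathbb P(Y<q_j)\le1-s_j,\qquad1\le j\le n-1. \tag{A.8}$$

Then $\mathbb P(Y>r)\in[s_{j+1},s_j]$ for $q_j<r<q_{j+1}$. On this closed interval $h(s)\le A_j+B_js$, so

$$\rho_h(Y)\le A(\mathbf q)+\mathbb E[B_{\mathbf q}(Y)]. \tag{A.9}$$

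If $q_j=VaR_{s_j}(Y)$ for $1\le j\le n-1$, then (A.8) holds and (A.9) is an equality.

Take a minimizing sequence $f_i$ with finite values, and let $\mathbf q^i$ be the corresponding quantiles of the retained losses. These are bounded by the quantiles of $X$, so we may assume $\mathbf q^i\to\mathbf q$.

Give $\mathcal C$ the compact metrizable topology of locally uniform convergence. For $f\in\mathcal C$ and $R(x)=x-f(x)$, let $\Lambda(z,f,\mathbf q)$ be the vector of conditional expectations, given $Z=z$, of

$$Mf(X)+B_{\mathbf q}(R(X)),\qquad I_{\{R(X)>q_j\}},\qquad I_{\{R(X)<q_j\}}\qquad(1\le j\le n-1).$$

Its coordinates are non-negative and jointly Borel. By Fatou's lemma they are lower semicontinuous in $(f,\mathbf q)$. Put $\Lambda_i(z)=\Lambda(z,f_i(\cdot,z),\mathbf q^i)$. Passing to a subsequence, we may assume that $\mathbb E[\Lambda_i(Z)]$ converges. Its first coordinate tends to $\inf L-A(\mathbf q)$.

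We now use Fatou's lemma in several dimensions (Schmeidler, 1970; Hildenbrand and Mertens, 1971). It states that if integrable maps $\Lambda_i$ from a probability space to $[0,\infty)^p$ have convergent integrals, then there is an integrable $\bar\Lambda$ that is almost everywhere a cluster point of $(\Lambda_i)$ and satisfies $\int\bar\Lambda\le\lim\int\Lambda_i$ coordinatewise.

By compactness of $\mathcal C$ and lower semicontinuity, the set $\{f\in\mathcal C:\Lambda(z,f,\mathbf q)\le\bar\Lambda(z)\}$ is non-empty for almost every $z$. These sets have a Borel graph. The Jankov–von Neumann theorem (Kechris, 1995, Theorem 18.1) gives a universally measurable selection, which agrees almost everywhere with a Borel one. The resulting contract $f$ has a retained loss satisfying (A.8). By (A.9), $L(f)\le\inf L$. ∎

### A.5 Proof of Theorem 4.2

The construction uses functions $a,y,\Phi,\Psi$ on $[0,\ell]$ with the following properties.

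- **(P1)** The functions $a,y,\Psi$ are decreasing, right-continuous, and continuous at $\ell$. They satisfy $y(\ell)=\Psi(\ell)=0<a(\ell)$, and the measures $-dy$ and $-d\Psi$ are equivalent.
- **(P2)** The number $\bar s=a(0)+y(0)$ satisfies $\bar s<1$ and $\Psi(0)<1-h(\bar s)$.
- **(P3)** $\Phi(t)+\Psi(t')\le h(a(t)+y(t'))$ for all $t,t'$, with equality if and only if $t=t'$.

In the language of optimal transport, $\Phi$ and $\Psi$ are Kantorovich potentials for the cost $h(a+y)$; see Villani (2009).

*Step 1: (P1)–(P3) imply the conclusion.* Put $R_0(x)=x-f_0(x)$. Let $N\in[0,\ell]$ and $Z\in\{1,2\}$ satisfy

$$\mathbb P(N>t,Z=1)=a(t),\qquad\mathbb P(N>t,Z=2)=y(t),\qquad0\le t<\ell,$$

with the remaining mass on $\{N=0,Z=1\}$. The event $E=\{N=\ell,Z=1\}$ has probability $a(\ell)>0$. Choose $\varepsilon>0$ with $\Psi(0)+\varepsilon<1-h(\bar s)$, and define:

- on $\{Z=2\}$, $X=N$ and $M=(d\Psi/dy)(N)$;
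- on $\{Z=1,N<\ell\}$, $X=R_0(N)$ and $M=\varepsilon$;
- on $E$, $X=\ell$ and $M$ is the constant that makes $\mathbb E[M]=1$.

Then $M>0$ and

$$\mathbb E[MI_E]\ge1-\Psi(0)-\varepsilon>h(\bar s)\ge h(\mathbb P(X>0)).$$

Suppose that a contract has $f(\ell,1)=\eta>0$, and cancel its cover in state 1. The premium falls by at least $\eta\,\mathbb E[MI_E]$. The retained loss $Y$ rises by at most $\eta I_{\{X>0\}}$. Since $Y=0$ on $\{X=0\}$, we have

$$\rho_h(Y+\eta I_{\{X>0\}})=\rho_h(Y)+\eta\,h(\mathbb P(X>0)).$$

The cancellation therefore strictly lowers $L$, and we may restrict attention to contracts with $f(\cdot,1)=0$ on $[0,\ell]$.

For such a contract and $0\le r<\ell$, let $b(r)=\max\{t\le\ell:R(t,2)\le r\}$. Define $b_0$ from $R_0$ in the same way. Then

$$\mathbb P(R(X,Z)>r)=a(b_0(r))+y(b(r)),\qquad\mathbb E[MI_{\{R(X,Z)>r,\,Z=2\}}]=\Psi(b(r)).$$

Hence, with a constant that does not depend on the contract,

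$$L(f)=\text{const}+\int_0^\ell\big[h\big(a(b_0(r))+y(b(r))\big)-\Phi(b_0(r))-\Psi(b(r))\big]dr.$$

By (P3), the integral is non-negative, and it vanishes if and only if $b=b_0$ almost everywhere. Since $R(t,2)=|\{r<\ell:b(r)<t\}|$, this is equivalent to $R(\cdot,2)=R_0$ on $[0,\ell]$.

*Step 2: the strictly concave case.* Let $g$ be strictly concave near $s\in(0,1)$. For small $c>0$, take

$$y(t)=c(\ell-t),\qquad a=s+y,\qquad\Psi=\tfrac12[h(s+2y)-h(s)],\qquad\Phi=\Psi+h(s).$$

Then (P3) is strict midpoint concavity. Properties (P1) and (P2) hold because $h$ is Lipschitz near $s$, with $h'\ge1-\delta$, and $h(s')<1$ for $s'<1$. In state 2 the loss is uniform and $M=h'(s+2y(X))$ is bounded. This proves the last assertion of the theorem.

*Step 3: a set of concave pairs.* In each of the cases (a)–(c), we find a non-empty set $P\subset(0,1)$ of continuity points of $h$ with the following property. Every neighborhood of every point of $P$ contains points $s_1<s_2$ of $P$ such that, for some $\tau\in(0,s_2-s_1)$, the function $h$ is continuous at $s_1+\tau$ and $s_2-\tau$, and

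$$h(s_2)-h(s_2-\tau)<h(s_1+\tau)-h(s_1). \tag{A.10}$$

In case (a), let $P$ be the set of continuity points in $J$, and take $\tau=(s_2-s_1)/2$. Suppose that some open subinterval contained no suitable pair. There, the midpoint convexity inequality would hold whenever all three points are continuity points. Shifting an arbitrary triple to the right by amounts that tend to $0$ and avoid the countably many jumps shows that $h(\cdot+)$ would be midpoint convex. Being monotone, it would be convex and continuous. So $h$ would be convex on the subinterval, contradicting $J\subset K_g$.

In case (b), let $P$ be the set of points of $J$ all of whose neighborhoods contain uncountably many points of $K_g$. Then $P$ is a non-empty subset of $K_g$ without isolated points. Any neighborhood of a point of $P$ contains points $s_1<s_3<s_2$ of $P$. The function $h$ is concave on $[s_1,s_2]$, and it is not affine there because $s_3\in K_g$. Hence (A.10) holds with $\tau=(s_2-s_1)/2$.

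In case (c), choose $p_1<p_2$ in $J$ with $h'(p_1)>h'(p_2)$. For $h'(p_2)<v<h'(p_1)$, let $\pi(v)=\min\{s\ge p_1:h'(s)=v\}$. The map $\pi$ is strictly decreasing, and continuity of $h'$ gives $\pi(v')\to\pi(v)$ as $v'\downarrow v$. Let $P$ be its range. For $v'>v$, the points $s_1=\pi(v')$ and $s_2=\pi(v)$ satisfy $h'(s_1)>h'(s_2)$. Thus (A.10) holds for small $\tau$.

*Step 4: construction of the functions.* We use a Cantor scheme, a standard device of descriptive set theory (Kechris, 1995). Let

$$\Sigma=\{(a,y,\Phi,\Psi)\in\mathbb R^4:\ a+y\in P,\ \Phi+\Psi=h(a+y)\}.$$

For $p=(a,y,\Phi,\Psi)$ and $\tilde p=(\tilde a,\tilde y,\tilde\Phi,\tilde\Psi)$, write $p\succ\tilde p$ if

$$a>\tilde a,\qquad y>\tilde y,\qquad\Phi+\tilde\Psi<h(a+\tilde y),\qquad\tilde\Phi+\Psi<h(\tilde a+y).$$

Given $p\in\Sigma$, choose $s_1,s_2$ near $a+y$ and $\tau$ as in Step 3. Choose $\kappa$ strictly between the two sides of (A.10), and put

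$$p^0=(s_2-y-\tau,\ y+\tau,\ h(s_2)-\Psi-\kappa,\ \Psi+\kappa),\qquad p^1=(s_1-y,\ y,\ h(s_1)-\Psi,\ \Psi).$$

These points lie in $\Sigma$ and satisfy $p^0\succ p^1$. They can be made arbitrarily close to $p$, since $h$ is continuous at $a+y$. The relation $\succ$ persists on neighborhoods of $p^0$ and $p^1$, since $h$ is continuous at $s_1+\tau$ and $s_2-\tau$.

Fix $s\in P$, and choose $\eta\in(0,1)$ with $0<s-2\eta$, $s+2\eta<1$ and $2\eta<1-h(s+2\eta)$. Start from the closed sup-norm ball $B_\emptyset$ of radius $\eta$ about $(s,0,h(s),0)$. Repeating the splitting gives closed balls $B_\omega$, centered in $\Sigma$ and indexed by finite binary words $\omega$, such that:

- $B_{\omega0}\cup B_{\omega1}\subset B_\omega$;
- $p\succ\tilde p$ for all $p\in B_{\omega0}$ and $\tilde p\in B_{\omega1}$;
- if $\omega$ has length $n\ge1$, then $B_\omega$ has radius at most $4^{-n}$, and $|\Phi+\Psi-h(a+y)|\le4^{-n}$ on $B_\omega$.

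Each infinite binary word thus determines a point at which $\Phi+\Psi=h(a+y)$. If two such points satisfy $p\succ\tilde p$, then

$$\Psi-\tilde\Psi>h(a+y)-h(a+\tilde y)\ge0.$$

For $t\in[0,\ell]$, let $(a(t),y(t),\Phi(t),\Psi(t))$ be the point determined by the binary expansion of $t/\ell$. We use the terminating expansion where there is a choice, and $111\ldots$ for $t=\ell$. These functions are right-continuous, are continuous at $\ell$, and satisfy (P3). The functions $a,y,\Psi$ are strictly decreasing.

Under either $-dy$ or $-d\Psi$, the $2^n$ open dyadic subintervals of $[0,\ell]$ of order $n$ have total mass at most $2^{1-n}$. Both measures are therefore carried by the dyadic points of $(0,\ell)$. Both charge each such point, because the left limit and the value there correspond to words $\omega0111\ldots$ and $\omega1000\ldots$. Hence the two measures are equivalent.

Finally, subtract $y(\ell)$ from $y$ and add it to $a$. Likewise, subtract $\Psi(\ell)$ from $\Psi$ and add it to $\Phi$. This preserves (P3). It gives $a(\ell)\ge s-2\eta$, $\bar s\le s+2\eta$ and $\Psi(0)\le2\eta$, so (P1) and (P2) hold. ∎

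### A.6 Proof of Corollary 4.1

If $K_g$ is countable, Theorem 4.1 applies. Otherwise, some component $J$ of $(0,1)\setminus F$ contains uncountably many points of $K_g$. Since $g$ is not convex on $J$, condition (b) or (c) of Theorem 4.2 holds. The choice $f_0(x)=x/2$ then gives an optimal contract that no layer contract matches.

Part (i) follows by combining this with Proposition 4.1(i). For part (ii), a function that is convex on $(0,1)$ has $K_g=\emptyset$, and any other continuously differentiable function satisfies (c). ∎

### A.7 Proof of Proposition 5.1

Here $w_z=(m(z)-1+\delta)S_z$. The functions $u_{z,\beta}$ and $k_z$ are thus non-negative multiples of $S_zI_{[0,\beta)}$ and $S_z$, respectively. They are decreasing, so they equal their rearrangements almost everywhere, and their rank functions equal $t$ wherever they are positive. In particular, $G(r)=\mathbb E[\theta I_{\{X>r\}}]$. Substituting into (3.2) and (3.5) gives the stated contracts, except on layers with $S_z(t)=0$. Such layers almost surely do not affect the payments. ∎

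## References

Acciaio, B., Albrecher, H., García Flores, B. (2025). Optimal reinsurance from an optimal transport perspective. *Insurance: Mathematics and Economics* 122, 194–213.

Albrecher, H., Cani, A. (2019). On randomized reinsurance contracts. *Insurance: Mathematics and Economics* 84, 67–78.

Arrow, K.J. (1963). Uncertainty and the welfare economics of medical care. *American Economic Review* 53, 941–973.

Asimit, A.V., Boonen, T.J., Chi, Y., Chong, W.F. (2021). Risk sharing with multiple indemnity environments. *European Journal of Operational Research* 295, 587–603.

Assa, H. (2015). On optimal reinsurance policy with distortion risk measures and premiums. *Insurance: Mathematics and Economics* 61, 70–75.

Bennett, C., Sharpley, R. (1988). *Interpolation of Operators*. Academic Press.

Boonen, T.J. (2016). Optimal reinsurance with heterogeneous reference probabilities. *Risks* 4(3), 26.

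Borch, K. (1960). An attempt to determine the optimum amount of stop loss reinsurance. *Transactions of the 16th International Congress of Actuaries* I, 597–610.

Bühlmann, H. (1980). An economic premium principle. *ASTIN Bulletin* 11, 52–60.

Cheung, K.C., Lo, A. (2017). Characterizations of optimal reinsurance treaties: a cost-benefit approach. *Scandinavian Actuarial Journal* 2017(1), 1–28.

Chi, Y., Lin, X.S., Tan, K.S. (2017). Optimal reinsurance under the risk-adjusted value of an insurer's liability and an economic reinsurance premium principle. *North American Actuarial Journal* 21, 417–432.

Hildenbrand, W., Mertens, J.-F. (1971). On Fatou's lemma in several dimensions. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 17, 151–155.

Huberman, G., Mayers, D., Smith, C.W. (1983). Optimal insurance policy indemnity schedules. *Bell Journal of Economics* 14, 415–426.

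Kechris, A.S. (1995). *Classical Descriptive Set Theory*. Springer.

Liang, Z., Ren, Z., Zou, B. (2025). Optimal reinsurance under endogenous default and background risk. arXiv:2501.05672.

Rockafellar, R.T., Uryasev, S. (2002). Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance* 26, 1443–1471.

Ryff, J.V. (1970). Measure preserving transformations and rearrangements. *Journal of Mathematical Analysis and Applications* 31, 449–458.

Schmeidler, D. (1970). Fatou's lemma in several dimensions. *Proceedings of the American Mathematical Society* 24, 300–306.

Shyamalkumar, N.D., Wang, T. (2026). On a class of optimal reinsurance problems. arXiv:2603.00813.

Villani, C. (2009). *Optimal Transport: Old and New*. Springer.

Vincent, L., Albrecher, H., Krvavych, Y. (2021). Structured reinsurance deals with reference to relative market performance. *Insurance: Mathematics and Economics* 101, 125–139.
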